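# Iterative Data Smoothing without Early Stopping: Exact Dynamics and Minimax-Optimal Reward Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Data Smoothing (IDS) trains a reward model while moving the preference labels toward the model's own predictions. Its existing guarantee covers two arms, a differential-equation surrogate and a short time window. We analyze the algorithm itself, with any number of arms, any comparison design and no upper limit on the training time. A conservation law shows that tabular IDS is exactly gradient descent on a ridge-penalized loss. We prove that each compared pair is estimated at its binomial rate, up to a term caused by the other arms, and that this term is present in the limit for all step sizes. We also determine the minimax excess cross-entropy of reward learning. With $K\ge3$ arms, $n$ comparisons and rewards bounded by $B\in[1,\infty]$, it is of order
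$$\min\Big\{1,\ \frac{KB}{n},\ \frac{K^2}{n}\log\Big(e+\frac n{K^2}\Big)\Big\}.$$
Whenever this is below one, IDS attains it, uniformly over all epochs after a burn-in.

## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) fine-tunes a language model against a reward fitted to human comparisons. The test loss of this reward often begins to rise after a single epoch (Ouyang et al., 2022). Zhu, Jordan and Jiao (2024), henceforth ZJJ, trace the effect to rarely compared responses. They exhibit a three-armed bandit on which the maximum likelihood estimator (MLE) has infinite population loss with constant probability. As a remedy they propose Iterative Data Smoothing (IDS), which alternates between a gradient step on the model and an averaging step on the labels.

Their main result about IDS (Theorem 3.3 of ZJJ) says that, in a two-arm differential equation, the fitted preference probability approaches the empirical frequency while the labels have barely moved. Three questions remain:

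- **Long training:** What does IDS do once the labels have moved substantially?
- **Many arms:** Is a frequently compared pair still learned accurately when it interacts with a long tail of other arms?
- **Generalization:** How large is the population loss of IDS, and can another reward estimator do better?

We answer these questions in the multi-armed bandit setting of ZJJ.

### 1.1 Main Results

Let $\alpha$ and $\beta$ be the step sizes for the model and the labels. We first show that IDS has a **conserved quantity**, which turns it into gradient descent with ridge penalty $\lambda=n\beta/(\alpha(1-\beta))$ (Theorem 3.1). For two arms, we obtain the ZJJ bound for the discrete algorithm and show that the error never increases afterwards (Proposition 3.2). Linear convergence also holds for smooth nonlinear reward models (Proposition 3.4).

Next we pass from two arms to **arbitrary comparison graphs**, and from empirical frequencies to the ground truth. Suppose that $k$ arms appear in the data and that $B$ and $\lambda$ are constants. After a burn-in, the preference probability of a pair compared $m$ times is estimated with error $O(m^{-1/2}+k/m)$ (Theorem 3.5). No choice of step sizes removes the second term from the limit (Theorem 3.6).

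Finally, we show that IDS is **minimax optimal against reward overfitting**. With $\lambda=1/B$, its excess cross-entropy is $O(BK_n/n)$ for every comparison distribution, where $K_n\le K$ is the order of the expected number of observed arms (Theorem 3.7). Theorem 3.8 gives the minimax rate up to universal constants for all $K\ge3$, $B\geq 1$ and $n$. In particular, if rewards are unbounded, every reward estimator needs order $K^2$ comparisons, although there are only $K$ parameters.

### 1.2 Related Work

**Soft labels and implicit regularization.** Moving averages of predictions serve as targets in temporal ensembling (Laine and Aila, 2017) and self-adaptive training (Huang et al., 2021). The latter paper proves linear convergence of the training residual for least squares. Wu et al. (2025) and Paik et al. (2025) relate early-stopped gradient descent to ridge regularization, and Lemma A.1(a) is a strongly convex version of the basic inequality in Paik et al. We know of no earlier population guarantee for IDS.

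**Risk bounds for preference models.** For the constrained MLE, Shah et al. (2016) and Zhu et al. (2023) prove squared-error bounds of order $K/n$ with factors exponential in $B$. Covering arguments in the style of Wong and Shen (1995) give excess cross-entropy $O(BK\log(enB)/n)$. This is the best earlier fast rate we know that is polynomial in $B$, holds for every design and is attained by a reward vector. We remove the logarithm, replace $K$ by $K_n$, allow $B=\infty$, and prove a matching minimax lower bound.

In general logistic regression, proper estimators face exponential barriers under misspecification (Hazan et al., 2014). Improper predictors avoid them (Foster et al., 2018; Mourtada and Gaïffas, 2022), but do not return a reward. The sharp MLE bounds of Chardon et al. (2024) require regular designs. Chardon et al. (2026) treat arbitrary designs, but study the in-sample likelihood ratio.

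**Comparison graphs.** Chen (2023) and Han et al. (2026) bound pairwise errors of the MLE through electrical networks, and we borrow their use of voltages and the maximum principle. The main theorem of Han et al. assumes bounded rewards and a growing spectral gap. They also note a remainder proportional to $K$ times the effective resistance, with a factor exponential in the reward range. The second term of Theorem 3.5 has a similar shape. Our bound applies to every IDS iterate, is polynomial in $B$, and needs no connectivity. Level-set decompositions appear in their work too. Our generalization argument combines level sets with the symmetrization of Vapnik and Chervonenkis (1971) and a union bound over cuts in the spirit of Karger (1999).

## 2 Formulation

This section fixes the model and recalls the algorithm and its known guarantee.

**Notations.** Let $\sigma(z)=1/(1+e^{-z})$ and $s(z)=\log(1+e^z)$, applied coordinatewise to vectors. The Euclidean norm is $\|\cdot\|$, and $\mathsf{KL}(p\|q)$ is the divergence between Bernoulli laws. The letters $c,C$ denote positive universal constants that may change between lines.

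### 2.1 Reward Learning in Multi-Armed Bandits

There are $K$ arms with unknown rewards $r^\star\in\mathbb R^K$. The dataset consists of triples $(a_i,b_i,y_i)$, $i\le n$, with $a_i\ne b_i$. Put $x_i=e_{a_i}-e_{b_i}$, and let $X$ have rows $x_i^\top$. Given the pairs, the labels are independent and follow the model of Bradley and Terry (1952):
$$y_i\sim\mathsf{Ber}\big(\sigma(x_i^\top r^\star)\big).$$
We write $n(a)$ for the number of comparisons involving $a$, and $n(a,b)$ for the number between $a$ and $b$. The total empirical cross-entropy is
$$\hat{\mathcal L}(r)=\sum_{i=1}^n\big[s(x_i^\top r)-y_i\,x_i^\top r\big].$$

For population statements, the pairs are drawn i.i.d. from a distribution $\mu$, and $\mu(a)$ is the probability that a pair contains $a$. Overfitting is measured by the excess population cross-entropy
$$\mathcal E(r)=\mathcal L_{\mathsf{CE}}(r)-\mathcal L_{\mathsf{CE}}(r^\star)=\mathbb E_{x\sim\mu}\,\phi_r(x),\qquad \phi_r(x)=\mathsf{KL}\big(\sigma(x^\top r^\star)\,\|\,\sigma(x^\top r)\big).$$
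The comparison graph may be disconnected. Tabular problems with several prompts are therefore included, with one arm per prompt–response pair.

### 2.2 Iterative Data Smoothing

For tabular rewards, Algorithm 1 of ZJJ started from $r_0=0$ and $y^0=y$ reads
$$r_{t+1}=r_t+\frac\alpha nX^\top\big(y^t-\sigma(Xr_t)\big),\qquad y^{t+1}=(1-\beta)y^t+\beta\,\sigma(Xr_{t+1}).\tag{1}$$
We assume $0<\alpha\le2$ and $0<\beta<1$. Replacing any $(x_i,y_i)$ by $(-x_i,1-y_i)$ leaves the iterates $r_t$ unchanged. Define
$$\gamma=\frac{\alpha(1-\beta)}n,\qquad \lambda=\frac\beta\gamma,\qquad \lambda_T=\frac{\lambda}{1-(1-\beta)^{T-1}}\quad(T\ge2).$$
Every $\lambda>0$ is obtained from a suitable $\beta$. Since $1-j\beta\le(1-\beta)^j\le(1+j\beta)^{-1}$,
$$\max\Big\{\lambda,\frac1{\gamma(T-1)}\Big\}\le\lambda_T\le\lambda+\frac1{\gamma(T-1)}.\tag{2}$$

ZJJ model the two-arm case by a differential equation for the reward difference $d$. Let $\hat\mu$ be the empirical frequency with which the first arm wins. For $\beta T\le\epsilon\ll1\ll\alpha nT$, their theorem states
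$$|\sigma(d(T))-\hat\mu|\le\max\big\{2(1-e^{-\epsilon}),\ e^{-\hat\mu(1-\hat\mu)\alpha nT}\big\}.\tag{3}$$
Their coefficient $\alpha n$ sets the speed of $d$, and corresponds to $2\alpha$ in the normalization (1).

## 3 Analysis: Dynamics, Pairwise Accuracy and Overfitting

### 3.1 Exact Dynamics

Although (1) updates $K+n$ variables, the labels can be eliminated.

**Theorem 3.1 (IDS is penalized gradient descent).** *For every dataset, $\lambda r_{t+1}+X^\top y^t$ does not depend on $t\ge0$. For $t\ge1$,*
$$r_{t+1}=r_t-\gamma\nabla F(r_t),\qquad F(r)=\hat{\mathcal L}(r)+\frac\lambda2\|r-r_1\|^2.$$
*If $r_\infty$ denotes the minimizer of $F$, then for all $T\ge1$ and all arms $a$,*
$$\|r_T-r_\infty\|\le(1-\beta)^{T-1}\|r_1-r_\infty\|,\qquad |r_T(a)|\le n(a)\Big(\frac\alpha{2n}+\frac1\lambda\Big).$$

Appendix A contains the proof. An arm with far fewer than $\min\{\lambda,n\}$ comparisons thus stays near its initial value forever, as ZJJ anticipated. In their two-arm setting we can remove the time window in (3).

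**Proposition 3.2 (Two arms, all times).** *Let $K=2$, $d_T=r_T(1)-r_T(2)$ and $\eta=2\alpha\hat\mu(1-\hat\mu)$. The error $|\sigma(d_T)-\hat\mu|$ is non-increasing in $T$, and for all $T\ge0$,*
$$|\sigma(d_T)-\hat\mu|\le\tfrac12e^{-\eta T}+\tfrac\beta2\min\{T,1/\eta\}.$$

See Appendix B for the proof. When $\beta T\le\epsilon\le1$, this is at most the right side of (3), after matching normalizations.

**Remark 3.3.** The equation of ZJJ has $d=0$ at its only stationary point, which suggests that prolonged smoothing erases the reward. That equation assigns the value $y(t)$ to labels that began at 1 and the value $1-y(t)$ to labels that began at 0. The second group therefore moves toward $1-\sigma(d)$. In algorithm (1), both groups move toward $\sigma(d)$, and the collapse does not occur.

Convergence does not depend on the tabular structure. For a parameterized reward, put $z_i(\theta)=r_\theta(a_i)-r_\theta(b_i)$ and $\mathcal L(\theta;q)=\frac1n\sum_i[s(z_i(\theta))-q_iz_i(\theta)]$. IDS takes the step $\theta_{t+1}=\theta_t-\alpha\nabla_\theta\mathcal L(\theta_t;y^t)$ and then averages the labels as in (1).

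**Proposition 3.4 (Nonlinear reward models).** *Let $R=\sqrt{2\alpha\mathcal L(\theta_0;y)/\beta}$. Suppose that, for every $q\in[0,1]^n$, the map $\nabla_\theta\mathcal L(\cdot\,;q)$ is $(1/\alpha)$-Lipschitz on the closed ball of radius $2R$ around $\theta_0$. Then $\theta_T$ converges, and $\|\theta_T-\theta_\infty\|\le R(1-\beta)^{T/2}$ for all $T\ge0$.*

The proof, also in Appendix B, uses no convexity in $\theta$.

### 3.2 Accuracy on Frequently Compared Pairs

We now allow any number of arms and measure the error against the true preference probability.

**Theorem 3.5 (Pairwise accuracy on any graph).** *Fix any pairs $(a_i,b_i)_{i\le n}$, involving $k$ distinct arms. Let $\|r^\star\|_\infty\le B$ with $B\ge1$. Fix arms $a,b$ with $m=n(a,b)\ge1$, and put $p=\sigma(r^\star(a)-r^\star(b))$. For $\tau\ge1$, with probability at least $1-4e^{-\tau}$, simultaneously for all $2\le T\le\infty$,*
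$$\big|\sigma(r_T(a)-r_T(b))-p\big|\le\sqrt{\frac{2p(1-p)\tau}m}+C\Big(\frac1{\lambda_T}+\lambda_TB^2\Big)\frac{k+\tau^2}m .$$

The proof is given in Appendix D. The first term is the leading term of Bernstein's inequality for $m$ coin flips. By (2), the cost of finite training is $O(B^2(k+\tau^2)/(\gamma mT))$, so pairs with more comparisons are learned sooner. For $\lambda=1/B$ and $T\ge1+1/\beta$, the whole second term is $O(B(k+\tau^2)/m)$.

The two-arm picture might suggest that $m\gg1$ is enough. In fact the long tail can bias a well-covered pair.

**Theorem 3.6 (The cost of the tail).** *There are universal constants $c,q_0>0$ with the following property. For all integers $m\ge q\ge q_0$ and all $\alpha\in(0,2]$, $\beta\in(0,1)$, there is an instance with at most $2q+2$ arms, $n=m+2q$, $n(1,2)=m$ and $\|r^\star\|_\infty\le2$ such that, with probability at least $1/3$,*
$$\big|\sigma(r_\infty(1)-r_\infty(2))-\sigma(r^\star(1)-r^\star(2))\big|\ge c\,q/m .$$

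Appendix E gives two constructions. For small $\lambda$, the bias is the incidental-parameter effect of Neyman and Scott (1948), in the two-item form studied by Andersen (1973). For larger $\lambda$, IDS underestimates the strength of rarely seen strong opponents and overestimates that of weak ones.

### 3.3 Optimal Control of Reward Overfitting

Define the effective number of arms
$$K_n=\sum_{a=1}^K\min\{1,n\mu(a)\}\le K.$$

**Theorem 3.7 (Population loss of IDS).** *Let $\mu$ and $r^\star\in\mathbb R^K$ be arbitrary. For every $B\ge1$ and every $u\in\mathbb R^K$ with $\|u\|_\infty\le B$,*
$$\mathbb E\Big[\sup_{T\ge1+1/\beta}\mathcal E(r_T)\Big]\le C\,\mathcal E(u)+C\Big(\frac1\lambda+\lambda B^2\Big)\frac{K_n}n .$$
*In particular, if $\|r^\star\|_\infty\le B$ and $\lambda=1/B$, the left side is at most $CBK_n/n$.*

We prove this in Appendix F. Since the supremum is inside the expectation, the bound holds for any data-dependent choice of epoch after the burn-in. On the three-armed instance of ZJJ, where the MLE has infinite risk, it gives $O(1/n)$. For a power-law tail $\mu(a)=O(a^{-\zeta})$ with $\zeta>1$, it gives $O(Bn^{-1+1/\zeta})$ regardless of $K$.

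The main idea is to cut a reward vector into level sets. Each piece is bounded and indexed by subsets of arms, so a union bound costs no factor of $\log n$. The total cost over all levels is linear in $\|r_T\|$, and the implicit penalty absorbs it.

**Theorem 3.8 (Minimax rate of reward learning).** *Let $K\ge3$, $n\ge1$ and $B\in[1,\infty]$, and put $B_\star=\min\{B,\ K\log(e+n/K^2)\}$. Then*
$$c\min\Big\{1,\frac{KB_\star}n\Big\}\le\inf_{\hat r}\ \sup_{\mu}\ \sup_{r^\star\in\mathbb R^K,\ \|r^\star\|_\infty\le B}\mathbb E\,\mathcal E(\hat r)\le C\min\Big\{1,\frac{KB_\star}n\Big\}.$$
*The infimum is over all, possibly randomized, estimators with values in $\mathbb R^K$, and the lower bound holds even if $\mu$ is known. On every instance in this class, IDS with $\lambda=1/B_\star$ satisfies*
$$\mathbb E\Big[\sup_{T\ge1+1/\beta}\mathcal E(r_T)\Big]\le CKB_\star/n.$$

The proof is in Appendix G. In the hard instance, a well-observed chain forces the estimator to place two arms order $B_\star$ apart. Every rare arm is tied with one of these two. A scalar reward cannot be close to both, so each unseen rare arm costs order $B_\star/n$.

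## 4 Conclusions

In the bandit setting, IDS needs no early stopping. It converges to an explicit penalized estimator, and with suitable step sizes it attains the minimax excess cross-entropy for bounded and unbounded rewards alike.

The statistical results assume tabular rewards, full-batch updates and a correctly specified model. For nonlinear models we prove only convergence. We have not shown that the dependence on $B$ or $\tau$ in Theorem 3.5 is sharp, and we make no claim about overoptimization during policy learning.

## A Proof of Theorem 3.1

For $t\ge1$, put $v_t=y^{t-1}-\sigma(Xr_t)$. The label update gives $y^t-\sigma(Xr_t)=(1-\beta)v_t$ and $y^t-y^{t-1}=-\beta v_t$. Hence
$$r_{t+1}-r_t=\gamma X^\top v_t=-\lambda^{-1}X^\top(y^t-y^{t-1}).$$
This is the conservation law, which we can write as
$$X^\top y^{t-1}=X^\top y-\lambda(r_t-r_1).\tag{4}$$
Substituting (4) into $\gamma X^\top v_t$ gives $r_{t+1}-r_t=-\gamma\nabla F(r_t)$.

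Since $\sigma'\le1/4$ and $X^\top X\preceq2nI$, we have $\lambda I\preceq\nabla^2F\preceq(\lambda+n/2)I$. Moreover, $\gamma(\lambda+n/2)=\beta+\alpha(1-\beta)/2\le1$. So $r\mapsto r-\gamma\nabla F(r)$ is a $(1-\beta)$-contraction with fixed point $r_\infty$.

Finally, $r_1=\frac\alpha nX^\top(y-\frac12\mathbf 1)$ gives $|r_1(a)|\le\alpha n(a)/(2n)$. As all labels lie in $[0,1]$, (4) gives $|r_T(a)-r_1(a)|\le n(a)/\lambda$. ∎

In particular $\|r_1\|_\infty\le1$, and all iterates vanish on unobserved arms. We record two further consequences.

**Lemma A.1.** *For $T\ge2$ and $u\in\mathbb R^K$:*

*(a)* $\ \hat{\mathcal L}(r_T)-\hat{\mathcal L}(u)+\frac{\lambda_T}2\|r_T-u\|^2\le\frac{\lambda_T}2\|r_1-u\|^2$;

*(b)* $\ \|\nabla\hat{\mathcal L}(r_T)\|\le3\lambda_T\|r_T-r_1\|$.

*Proof.* Let $g_t=\nabla F(r_t)$ for $t\ge1$. Smoothness gives $F(r_{t+1})\le F(r_t)-\frac\gamma2\|g_t\|^2$. Strong convexity gives $F(r_t)\le F(u)+\langle g_t,r_t-u\rangle-\frac\lambda2\|r_t-u\|^2$. Together,
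$$2\gamma\big(F(r_{t+1})-F(u)\big)\le(1-\beta)\|r_t-u\|^2-\|r_{t+1}-u\|^2.\tag{5}$$
Multiply by $(1-\beta)^{T-1-t}$, sum over $1\le t\le T-1$, and use $F(r_{t+1})\ge F(r_T)$. This yields
$$F(r_T)-F(u)\le\tfrac{\lambda_T-\lambda}2\|r_1-u\|^2-\tfrac{\lambda_T}2\|r_T-u\|^2,$$
which implies (a).

By contraction, $\|g_t\|=\|r_{t+1}-r_t\|/\gamma$ is non-increasing. Thus $F(r_{t+1})-F(r_T)\ge(T-1-t)\frac\gamma2\|g_T\|^2$. Summing (5) with $u=r_T$ gives
$$\tfrac12(T-1)(T-2)\gamma^2\|g_T\|^2\le\|r_T-r_1\|^2.$$
So $\|g_T\|\le2\|r_T-r_1\|/(\gamma(T-1))$ for $T\ge3$. The same holds for $T=2$, because $\|g_2\|\le\|g_1\|$. Now (b) follows from (2) and $\nabla\hat{\mathcal L}(r_T)=g_T-\lambda(r_T-r_1)$. ∎

## B Proofs of Propositions 3.2 and 3.4

*Proof of Proposition 3.2.* Orient all comparisons as $(1,2)$, and assume by symmetry that $\hat\mu\ge1/2$. Let $\bar y_t$ be the mean label and $\varepsilon_t=\bar y_t-\sigma(d_t)$. Then $d_{t+1}=d_t+2\alpha\varepsilon_t$.

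Suppose that $\frac12\le\sigma(d_t)\le\bar y_t\le\hat\mu$, which is true at $t=0$. Since $\sigma'\le1/4$ and $\alpha\le2$, we get $\sigma(d_t)\le\sigma(d_{t+1})\le\bar y_{t+1}\le\bar y_t$. By induction these inequalities hold for all $t$, so the error is non-increasing.

On $[d_t,d_{t+1}]$ we have $\sigma'\ge\hat\mu(1-\hat\mu)$. Therefore $\varepsilon_{t+1}\le\bar y_t-\sigma(d_{t+1})\le(1-\eta)\varepsilon_t$, and $\varepsilon_t\le\frac12(1-\eta)^t$. Also $\bar y_t-\bar y_{t+1}\le\beta\varepsilon_t$. The claim follows from $\hat\mu-\sigma(d_T)\le\varepsilon_T+\beta\sum_{t<T}\varepsilon_t$. ∎

*Proof of Proposition 3.4.* Let $W(\theta,q)=\frac1n\sum_i\mathsf{KL}(q_i\|\sigma(z_i(\theta)))$ and $W_t=W(\theta_t,y^t)$. The function $W$ is nonnegative, has the same $\theta$-gradient as $\mathcal L$, and satisfies $W_0=\mathcal L(\theta_0;y)>0$.

Assume inductively that $\|\theta_t-\theta_0\|\le R$ and $W_t\le W_0$. Let $g$ be the current gradient and $\ell_t=\min\{\alpha\|g\|,R\}$. A move of length $\ell_t$ along $-g$ stays in the ball of radius $2R$, and so lowers $W(\cdot,y^t)$ by at least $\ell_t^2/(2\alpha)$. Hence $\ell_t^2\le2\alpha W_0<R^2$, which shows that this move is the actual gradient step.

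Convexity of $\mathsf{KL}$ in its first argument now gives $W_{t+1}\le(1-\beta)(W_t-\ell_t^2/(2\alpha))$. It follows that $\sum_{j\le t}(1-\beta)^{-j}\ell_j^2\le2\alpha W_0$. By Cauchy–Schwarz,
$$\sum_{j=T}^t\ell_j\le R(1-\beta)^{T/2}.$$
The case $T=0$ closes the induction, and letting $t\to\infty$ proves the claim. ∎

## C The Error on the Training Pairs

Let $h(z)=\min\{z^2,|z|\}$, so that $h(z+z')\le4h(z)+4h(z')$. The first lemma rests on the self-concordance property $|\sigma''|\le\sigma'$ (Bach, 2010).

**Lemma C.1.** *Let $z=z^\star+\delta$, $w=\sigma'(z^\star)$ and $\phi=\mathsf{KL}(\sigma(z^\star)\|\sigma(z))$. Then:*

*(a)* $\ w\,h(\delta)\le3\phi$;

*(b)* $\ |\sigma(z)-\sigma(z^\star)-w\delta|\le\phi$;

*(c) if $z^\star\le0$ and $\delta\ge1$, then $\phi\le s(z)\le19\phi$;*

*(d) if $z^\star\le0$ and $\delta\le3$, then $\phi\le Cw\,h(\delta)$.*

*Proof.* With $p=\sigma(z^\star)$,
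$$\phi=s(z)-s(z^\star)-p\delta=\int_0^\delta(\delta-v)\sigma'(z^\star+v)\,dv,$$
and $we^{-|v|}\le\sigma'(z^\star+v)\le we^{|v|}$. Thus $\phi\ge w(|\delta|-1+e^{-|\delta|})\ge w\,h(\delta)/e$, proving (a). The expression inside the absolute value in (b) is the same integral with $\sigma''$ in place of $\sigma'$, proving (b).

If $z^\star\le0$, then $p\le2w$ and $s(z^\star)=-\log(1-p)\le2p$. For $\delta\ge1$ we obtain $0\le s(z)-\phi\le3p\delta\le6w\,h(\delta)\le18\phi$, which is (c). For (d), use $\phi\le e^3w\delta^2/2$ when $|\delta|\le3$, and $\phi\le p|\delta|$ when $\delta<-3$. ∎

For the rest of this appendix the pairs are fixed, and $V$ is any set of $k$ arms containing all observed arms. Vectors are restricted to $V$. Put
$$\xi=y-\sigma(Xr^\star),\quad w_i=\sigma'(x_i^\top r^\star),\quad Q(v)=\sum_iw_i(x_i^\top v)^2,\quad D(r)=\sum_i\phi_r(x_i).$$

For $S\subseteq V$ let $\kappa(S)=k^{1/4}|S|^{3/4}$, so that $|S|\le\kappa(S)\le k$. We will use two facts:
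$$\sum_{S\subseteq V}e^{-5\kappa(S)}\le2,\qquad \int_0^\infty\kappa(\{a:|v(a)|\ge\theta\})\,d\theta\le3\sqrt k\,\|v\|.\tag{6}$$
The first follows from $\log\binom kj\le j\log(ek/j)\le4k^{1/4}j^{3/4}$ and $\sum_{j\ge0}e^{-j}<2$. The second follows by integrating $k^{1/4}\min\{k,\|v\|^2/\theta^2\}^{3/4}$.

We also use Bernstein's inequality. A sum of independent centered variables, each bounded in absolute value by $b$ and with total variance at most $M$, exceeds $\sqrt{2M\ell}+2b\ell/3$ with probability at most $e^{-\ell}$.

**Lemma C.2.** *For $\tau\ge1$, with probability at least $1-2e^{-\tau}$, every $\Delta\in\mathbb R^V$ satisfies*
$$\langle\xi,X\Delta\rangle\le\frac1{24}\sum_iw_ih(x_i^\top\Delta)+C\big[k+\tau+(\sqrt k+\tau)\|\Delta\|\big].$$

*Proof.* Let $\Lambda=288$. For nonempty $S\subseteq V$, put $\ell_S=7\kappa(S)+\tau$. On vectors supported in $S$, define the norm
$$\|v\|_S=\max\Big\{\|v\|_\infty,\ \sqrt{Q(v)/(\Lambda^2\ell_S)}\Big\}.$$
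Its unit ball contains a $\frac12$-net of size at most $5^{|S|}\le e^{2\kappa(S)}$. For each net point $v$, Bernstein's inequality with $b=2$ and $M=\Lambda^2\ell_S$ gives $\langle\xi,Xv\rangle\le3\Lambda\ell_S$, except with probability $e^{-\ell_S}$. By (6), the total failure probability over all sets and net points is at most $2e^{-\tau}$.

On the remaining event, the supremum of this linear functional over the unit ball is at most $6\Lambda\ell_S$. If $\|v\|_\infty\le1$, then $\|v\|_S\le1+Q(v)/(\Lambda^2\ell_S)$. Consequently,
$$\langle\xi,Xv\rangle\le Q(v)/48+6\Lambda\ell_S\qquad\text{if }\operatorname{supp}v\subseteq S\text{ and }\|v\|_\infty\le1.\tag{7}$$

Write $\Delta=\sum_{j\ge0}v_j$, where $v_j=\operatorname{sign}(\Delta)\min\{(|\Delta|-j)_+,1\}$ coordinatewise. Each layer is a non-decreasing function of $\Delta$ with values in $[-1,1]$. For fixed $i$, the numbers $x_i^\top v_j$ therefore share a sign, sum to $x_i^\top\Delta$, and are at most 2 in absolute value. This gives
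$$\sum_jQ(v_j)\le2\sum_iw_ih(x_i^\top\Delta).$$
The support of $v_j$ is $S_j=\{|\Delta|>j\}$. At most $1+\|\Delta\|$ of these sets are nonempty, and $\sum_j\kappa(S_j)\le k+3\sqrt k\|\Delta\|$ by (6). Summing (7) over the nonzero layers finishes the proof. ∎

**Lemma C.3.** *Let $B\ge1$ and $\Gamma_T=\lambda_T^{-1}+\lambda_TB^2$. On the event of Lemma C.2, for all $T\ge2$ and all $u$ with $\|u\|_\infty\le B$,*
$$D(r_T)+\lambda_T\|r_T\|^2\le C\big[D(u)+\Gamma_T(k+\tau^2)\big].$$

*Proof.* Put $\Delta=r_T-u$. Then $\hat{\mathcal L}(r_T)-\hat{\mathcal L}(u)=D(r_T)-D(u)-\langle\xi,X\Delta\rangle$. Lemma C.1(a) gives $\sum_iw_ih(x_i^\top\Delta)\le12(D(r_T)+D(u))$. Also $\|r_1-u\|^2\le4B^2k$. Lemmas A.1(a) and C.2 now yield
$$\tfrac12D(r_T)+\tfrac{\lambda_T}2\|\Delta\|^2\le\tfrac32D(u)+2\lambda_TB^2k+C\big[k+\tau+(\sqrt k+\tau)\|\Delta\|\big].$$
The term $C(\sqrt k+\tau)\|\Delta\|$ is at most $\frac{\lambda_T}4\|\Delta\|^2+2C^2(k+\tau^2)/\lambda_T$. Conclude with $\Gamma_T\ge2$ and $\|r_T\|^2\le2\|\Delta\|^2+2B^2k$. ∎

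## D Proof of Theorem 3.5

Let $V$ be the set of observed arms, $x=e_a-e_b$ and $w=p(1-p)$. Let $I$ index the comparisons between $a$ and $b$, oriented so that $x_i=x$ for $i\in I$. Put $H=\sum_iw_ix_ix_i^\top$.

Choose $v_0$ minimizing $Q$ subject to $v_0(a)=1$ and $v_0(b)=0$. Clipping does not increase $Q$, so we may take $v_0\in[0,1]^V$. The vector $Hv_0$ vanishes outside $\{a,b\}$ and its entries sum to zero. Hence $Hv_0=Q(v_0)x$, where $Q(v_0)\ge mw$. The rescaled voltage $v=mw\,v_0/Q(v_0)$ satisfies
$$Hv=mw\,x,\qquad v\in[0,1]^V,\qquad 0\le x^\top v\le1,\qquad Q(v)\le mw.$$

Put $\Delta=r_T-r^\star$ and $\rho_i=\sigma(x_i^\top r_T)-\sigma(x_i^\top r^\star)-w_ix_i^\top\Delta$. Then $\nabla\hat{\mathcal L}(r_T)=H\Delta+X^\top\rho-X^\top\xi$. Taking the inner product with $v$ and rearranging,
$$m\big(\sigma(x^\top r_T)-p\big)=\langle\xi,Xv\rangle+v^\top\nabla\hat{\mathcal L}(r_T)+\sum_i\big(\mathbf 1_{i\in I}-x_i^\top v\big)\rho_i .$$

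The vector $v$ depends on neither the labels nor $T$. By Bernstein's inequality, $|\langle\xi,Xv\rangle|\le\sqrt{2mw\tau}+2\tau/3$ with probability at least $1-2e^{-\tau}$. By Lemma A.1(b),
$$|v^\top\nabla\hat{\mathcal L}(r_T)|\le3\lambda_T\sqrt k\,\|r_T-r_1\|\le C\lambda_T(\|r_T\|^2+k).$$
The coefficients in the last sum lie in $[-1,1]$, so Lemma C.1(b) bounds its absolute value by $D(r_T)$.

Lemma C.3 with $u=r^\star$ bounds both of these terms by $C\Gamma_T(k+\tau^2)$, for all $T\ge2$, with probability at least $1-2e^{-\tau}$. Dividing by $m$ proves the theorem for finite $T$. The case $T=\infty$ follows by taking limits. ∎

## E Proof of Theorem 3.6

Both constructions have $n=m+2q$, so $\lambda$ is determined before we choose between them. Set $r^\star(1)=1$, $r^\star(2)=-1$ and $p=\sigma(2)$. Write $r=r_\infty$, $d=r(1)-r(2)$ and $d_1=r_1(1)-r_1(2)$. If $|d-2|>0.1$, the error is at least a constant, which suffices because $q\le m$. Below we consider outcomes with $|d-2|\le0.1$.

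Each of the $2q$ remaining comparisons has the form $(j,a)$, with $j\in\{1,2\}$ and $a$ a tail arm. Its residual is $y_{ja}-\sigma(r(j)-r(a))$. Let $J_j$ be the sum of these residuals at $j$, and $W_j$ the number of tail comparisons that $j$ wins. Let $\hat\mu$ be the frequency with which arm 1 beats arm 2. Subtracting the equations $\nabla F(r)=0$ at arms 1 and 2 gives
$$2m\big(\sigma(d)-\hat\mu\big)=J_1-J_2-\lambda(d-d_1).\tag{8}$$

**Case 1: $\lambda\le10^{-4}$.** Take $q$ tail arms of reward 0, each compared once with arm 1 and once with arm 2. Call $a$ *split* if $y_{1a}\ne y_{2a}$. We have $\mathbb E(y_{1a}-y_{2a})=\tanh(1/2)>0.46$, and a split has probability $\sigma(1)^2+\sigma(-1)^2<0.61$. By the central limit theorem and the law of large numbers, for large $q_0$ the following hold together with probability at least $1/3$:
$$\hat\mu\ge p,\qquad W_1-W_2\ge0.45q,\qquad \text{at most }0.62q\text{ arms are split}.$$

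Put $G_a=\sigma(r(1)-r(a))-\sigma(r(2)-r(a))$, so that $J_1-J_2=W_1-W_2-\sum_aG_a$. We always have $G_a\le d/4\le0.525$. If $a$ is not split, its two residuals share a sign and differ by $G_a$. Stationarity at $a$ then gives $G_a\le\lambda|r(a)-r_1(a)|$.

Let $u$ agree with $r_1$ on the tail, and set $u(1),u(2)=\frac12(r_1(1)+r_1(2))\pm\frac d2$. It has the same loss as $r$ on the pair $(1,2)$, and no larger penalty on these two arms. Each tail comparison costs it at most $s(3.05)<4$. Thus $F(r)\le F(u)$ implies $\lambda\sum_a(r(a)-r_1(a))^2\le16q$, where the sum is over the tail. By Cauchy–Schwarz,
$$\lambda\sum_a|r(a)-r_1(a)|\le4q\sqrt\lambda\le0.04q.$$
Now (8) gives
$$2m(\sigma(d)-p)\ge(0.45-0.62\cdot0.525-0.04)q-4.1\lambda\ge0.08q.$$

**Case 2: $\lambda>10^{-4}$.** Compare arm 1 once with each of $q$ arms of reward 2. Compare arm 2 once with each of $q$ further arms of reward $-2$. For large $q_0$, with probability at least $1/3$ we have $\hat\mu\le p$ and $W_2-W_1\ge0.4q$. On this event,
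$$d_1=\frac\alpha n\big[m(2\hat\mu-1)+W_1-W_2\big]\le2(2p-1)<1.9\le d.$$

By stationarity at a tail arm $a$ attached to $j$, its residual equals $\iota(y_{ja},r(j))$. Here $\iota(y,z)$ is the unique solution of
$$\iota=y-\sigma\Big(z+\frac\iota\lambda+\frac\alpha n\big(y-\tfrac12\big)\Big).$$
This solution decreases in $z$. The gap $\chi=\iota(1,z)-\iota(0,z)$ is positive and satisfies $\chi\ge1-\frac14(\chi/\lambda+\alpha/n)$, so $\chi\ge1/5002$. Since $r(1)>r(2)$, it follows that $J_1-J_2\le-(W_2-W_1)/5002$. Now (8) gives $2m(\sigma(d)-p)\le-0.4q/5002$. ∎

## F Proof of Theorem 3.7

Draw an independent sample of pairs $x_1',\dots,x_n'$ from $\mu$, and put $D'(r)=\sum_i\phi_r(x_i')$. Let $V$ be the set of arms appearing in either sample, and $k=|V|$. Norms are taken over $V$.

**Lemma F.1.** *For $\tau\ge1$, with probability at least $1-33e^{-\tau}$, all $r,u\in\mathbb R^V$ satisfy*
$$D'(r)\le C\big[D(r)+D(u)+D'(u)+k+\tau+(\sqrt k+\tau)(\|r\|+\|u\|)\big].$$

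*Proof.* For a vector $v$, write $\partial v(a,b)=v(a)-v(b)$. Since $\phi_r(x)=\phi_r(-x)$, we may orient every pair so that $z^\star=\partial r^\star\le0$. Put $w=\sigma'(z^\star)$. For a function $f$ of a pair, let $Pf$ and $P'f$ be its sums over the two samples.

Condition on the unordered couples $\{x_i,x_i'\}$. This fixes $V$, and independent fair coins decide which member of each couple belongs to which sample. For $f_1,f_2\in[0,1]$,
$$\tfrac12e^{(f_1-3f_2)/2}+\tfrac12e^{(f_2-3f_1)/2}=e^{-(f_1+f_2)/2}\cosh(f_1-f_2)\le1.$$
Hence any fixed $[0,1]$-valued $f$ satisfies $P'f\le3Pf+2\ell$, except with probability $e^{-\ell}$.

Let $\bar\kappa(A)=\min\{\kappa(A),\kappa(V\setminus A)\}$, so that $\sum_Ae^{-5\bar\kappa(A)}\le4$ by (6). For $N\in\mathbb Z^V$, let
$$g_N=\min\{1,e^{\partial N}\}\,\mathbf 1[\partial N\ge z^\star+2],$$
and note that $\sum_Ne^{-\|N\|_1-k}\le1$. By a union bound, with probability at least $1-33e^{-\tau}$,
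$$P'[\omega\mathbf 1_{A\times A'}]\le3P[\omega\mathbf 1_{A\times A'}]+10\bar\kappa(A)+10\bar\kappa(A')+2\tau,\tag{9}$$
$$P'g_N\le3Pg_N+2(\|N\|_1+k+\tau),\tag{10}$$
for all $A,A'\subseteq V$, both weights $\omega\in\{1,w\}$, and all $N\in\mathbb Z^V$. The rest of the proof is deterministic on this event.

*Step 1: large differences.* For any $v\in\mathbb R^V$,
$$(\partial v-1)_+=\int_{-\|v\|_\infty}^{\|v\|_\infty}\mathbf 1_{\{v>\theta\}\times\{v<\theta-1\}}\,d\theta.$$
If $A$ is $\{v>\theta\}$ or $\{v<\theta\}$, then $A$ or its complement lies in $\{|v|\ge|\theta|\}$. By (6), the integral of $\bar\kappa(A)$ over $\theta\in\mathbb R$ is at most $6\sqrt k\|v\|$. Integrating (9) gives
$$P'[\omega(\partial v-1)_+]\le3P[\omega(\partial v-1)_+]+C(\sqrt k+\tau)\|v\|.\tag{11}$$

*Step 2: small differences.* For $\epsilon\in(0,1)$, put $j(a)=\lfloor2v(a)/\epsilon\rfloor$ and $E_\epsilon=\{(a,b):|j(a)-j(b)|\ge2\}$. Then
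$$\{|\partial v|>\epsilon\}\subseteq E_\epsilon\subseteq\{|\partial v|>\epsilon/2\}.$$
Let $J$ contain each integer independently with probability $1/2$, and define
$$A=\{a:j(a)\in J\},\qquad A'=\{b:\ j(b)-1,\ j(b),\ j(b)+1\notin J\}.$$
Then $\mathbb E_J\mathbf 1_{A\times A'}=\mathbf 1_{E_\epsilon}/16$. Averaging (9) over $J$ yields
$$P'\big[w\mathbf 1_{|\partial v|>\epsilon}\big]\le3P\big[w\mathbf 1_{|\partial v|>\epsilon/2}\big]+C(k+\tau).$$
Integrating against $2\epsilon\,d\epsilon$ on $(0,1)$ gives
$$P'\big[w\min\{(\partial v)^2,1\}\big]\le12P\big[w\min\{(\partial v)^2,1\}\big]+C(k+\tau).$$
Since $h(z)=\min\{z^2,1\}+(z-1)_++(-z-1)_+$, adding (11) for $v$ and $-v$ gives
$$P'[w\,h(\partial v)]\le12P[w\,h(\partial v)]+C\big[k+\tau+(\sqrt k+\tau)\|v\|\big].\tag{12}$$

*Step 3: assembling the loss.* Let $N$ round each coordinate of $r$ to a nearest integer. Then $|\partial N-\partial r|\le1$ and $\|N\|_1\le2\sqrt k\|r\|$. Define
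$$f=w\,h(\partial r-\partial u)+g_N+(\partial r-1)_+ .$$
We claim that, on every pair,
$$\phi_r\le C(f+\phi_u),\qquad f\le C(\phi_r+\phi_u).\tag{13}$$
Put $\delta=\partial r-z^\star$. Note that $s(z)$ is within universal constant factors of $\min\{1,e^z\}+(z-1)_+$.

For the first inequality, suppose that $\delta\le3$. Parts (d) and (a) of Lemma C.1 give $\phi_r\le Cw\,h(\delta)\le C(w\,h(\partial r-\partial u)+\phi_u)$. If instead $\delta>3$, the indicator in $g_N$ equals one, and part (c) gives $\phi_r\le s(\partial r)\le Cf$.

For the second inequality, part (a) bounds the first term of $f$ by $12(\phi_r+\phi_u)$. The other two terms vanish unless $\delta\ge1$. In that case they are at most $Cs(\partial r)\le C\phi_r$, by part (c). This proves (13).

Add (10), (11) with $\omega=1$ and $v=r$, and (12) with $v=r-u$. The result is
$$P'f\le12Pf+C\big[k+\tau+(\sqrt k+\tau)(\|r\|+\|u\|)\big].$$
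Together with (13), this proves the lemma. ∎

We now prove the theorem. Put $\Gamma=\lambda^{-1}+\lambda B^2$. For $T\ge1+1/\beta$, (2) gives $\lambda\le\lambda_T\le2\lambda$, so $\Gamma_T\le2\Gamma$. Conditionally on both samples of pairs, apply Lemma C.3 with the present set $V$. Combine it with Lemma F.1 and the inequality
$$(\sqrt k+\tau)(\|r_T\|+\|u\|)\le C\big[(k+\tau^2)/\lambda+\lambda\|r_T\|^2+\lambda B^2k\big].$$
For every $\tau\ge1$, with probability at least $1-35e^{-\tau}$, we obtain
$$\sup_{T\ge1+1/\beta}D'(r_T)\le C\big[D(u)+D'(u)+\Gamma k\big]+C\Gamma\tau^2 .$$

Integrate this tail bound, using $\mathbb ED(u)=\mathbb ED'(u)=n\mathcal E(u)$ and $2\le\mathbb Ek\le2K_n$. This gives $\mathbb E\sup_TD'(r_T)\le C[n\mathcal E(u)+\Gamma K_n]$. Finally, the iterates are independent of the second sample, so
$$n\sup_T\mathcal E(r_T)\le\mathbb E\big[\sup_TD'(r_T)\mid X,y\big].$$
Taking expectations completes the proof. ∎

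## G Proof of Theorem 3.8

Put $G=\log(e+n/K^2)$, so that $B_\star=\min\{B,KG\}\ge1$.

**Upper bound.** The zero vector has $\mathcal E(0)\le\log2$, so it remains to prove the statement about IDS. If $B_\star=B$, apply Theorem 3.7 with $u=r^\star$.

Otherwise $B_\star=KG$. Sort the arms by true reward. Build $u$ by starting from 0 and capping each consecutive gap at $G$, so that $\|u\|_\infty\le B_\star$. Consider a pair with true difference $z^\star\ge0$ and difference $z$ under $u$. Either $z=z^\star$, or $G\le z\le z^\star$. In the second case,
$$\phi_u=\int_z^{z^\star}\big(\sigma(z^\star)-\sigma(v)\big)\,dv\le\int_G^\infty e^{-v}\,dv=e^{-G}.$$
Thus $\mathcal E(u)\le e^{-G}\le K^2/n\le KB_\star/n$, and Theorem 3.7 gives the claim.

**Lower bound.** Set
$$L=\min\{\lfloor B_\star\rfloor,\lfloor K/3\rfloor\},\qquad g=\max\{1,B_\star/(2K)\},\qquad M=Lg,\qquad q=K-L-1.$$
Considering the cases $B_\star\le2K$ and $B_\star>2K$ separately shows that $\max\{1,B_\star/12\}\le M\le B_\star$. Also $q\ge K/3$ and $g\le1+G/2$.

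Take chain arms $0,1,\dots,L$ with $r^\star(j)=jg$. Give the remaining $q$ tail arms independent rewards, uniform on $\{0,M\}$. For each tail arm $a$, let $\mu$ put mass $\nu=1/(4\max\{n,K\})$ on each of $(a,0)$ and $(a,L)$. Spread the remaining mass, which is at least $1/2$, evenly over the $L$ links $(j,j-1)$. A given tail arm is unobserved with probability $(1-2\nu)^n\ge1/2$. So the number $U$ of unobserved tail arms satisfies $\mathbb EU\ge q/2$.

Condition on the data and on the estimator's randomness, and put $S=\hat r(L)-\hat r(0)$.

If $S\le M/2$, then $|S/L-g|\ge1/2$. By Jensen's inequality and Lemma C.1(a), the chain contributes at least
$$\tfrac12\mathsf{KL}\big(\sigma(g)\,\|\,\sigma(S/L)\big)\ge\tfrac16\sigma'(g)\,h(1/2)\ge ce^{-g}$$
to $\mathcal E(\hat r)$.

If $S>M/2$, consider the even convex function $\psi(z)=\mathsf{KL}(\frac12\|\sigma(z))$. The reward of an unobserved tail arm $a$ is still uniform on $\{0,M\}$. Its conditional expected contribution is therefore at least
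$$\frac\nu2\Big[\psi\big(\hat r(a)-\hat r(0)\big)+\psi\big(\hat r(L)-\hat r(a)\big)\Big]\ge\nu\,\psi(S/2)\ge\frac\nu{12}h(M/4)\ge c\nu M.$$

In either case, the conditional risk is at least
$$c\min\{e^{-g},\nu MU\}\ge c\,\frac Uq\min\{e^{-g},\nu Mq\}.$$
Hence the Bayes risk is at least $c\min\{e^{-g},\nu Mq\}$.

It remains to bound the two terms. First, $\nu Mq\ge cKB_\star/\max\{n,K\}\ge c\min\{1,KB_\star/n\}$. Second, with $x=n/K^2$,
$$e^{-g}\ge e^{-1}(e+x)^{-1/2}\ge c\min\Big\{1,\frac{\log(e+x)}x\Big\}\ge c\min\Big\{1,\frac{KB_\star}n\Big\}.$$
The worst-case risk is at least the Bayes risk, and $\mu$ was fixed throughout. ∎
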